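\documentclass[compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cost}{\operatorname{cost}}

\title{Boundedness and Growth Rates of Polynomially Ambiguous Weighted Automata Are Decidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that boundedness is decidable for polynomially ambiguous weighted automata, a question which was open even for nonnegative weights. Such an automaton is a weighted, colored graph which is trackable: only polynomially many paths are consistent with any color sequence. The boundedness problem asks whether the total weight of these paths stays below a constant. For nonnegative rational weights we give a polynomial-time algorithm. We also solve the problem for signed and complex weights, where paths can cancel. We prove that the worst-case total weight over sequences of length at most $t$ is either exponential or $\Theta(t^k)$ for an integer $k$, and that both the case and the integer are computable when the weights are algebraic. Without trackability, boundedness is undecidable and non-integer exponents occur. As an application, Lyapunov stability is decidable in every dimension for discrete-time switched linear systems with simultaneously triangularizable modes. The proofs start from the observation that a trackable model cannot return along a path joining two same-colored cycles.
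\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{uppose} that a tracker watches the colors emitted along a walk in a directed graph, and scores each consistent path by the product of the weights on its edges. The sum of these scores is the output of a \emph{weighted automaton}. Depending on the weights, it can be a number of hypotheses, a likelihood ratio, or a coordinate of a switched linear system. The \emph{boundedness problem} asks whether this sum is bounded over all color sequences.

In general there is no algorithm for this problem, even when the weights are nonnegative rationals \cite{BT}. The standard way to look for decidable cases is to limit the number of paths per sequence. Czerwi\'nski, Lefaucheux, Mazowiecki, Purser, and Whiteland \cite{CLMPW} gave a polynomial-time algorithm for copyless linear cost-register automata with nonnegative weights, which form a subclass of the linearly ambiguous automata. The polynomially ambiguous case was left open, and we know of no later solution. This case is close to undecidable territory: comparing the output with a \emph{given} threshold is undecidable already for linear ambiguity \cite{DJLMPW}.

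A related line of work concerns the rate of growth. For integer matrices, subexponential growth is polynomial of integer degree \cite{Bell}, and for nonnegative integers the degree can be found in polynomial time \cite{WS,JPB}. For nonnegative real matrices the degree is again an integer \cite{Bui}, although by \cite{BT} it cannot be computed. Once signs are allowed, growth can be unbounded but sublinear \cite{PJ}, and non-integer exponents occur \cite{VM}. Morris \cite{Morris} ruled out sublinear growth, and gave a criterion for boundedness, for finite sets of $2\times2$ complex matrices.

In this paper we settle both questions for all polynomially ambiguous automata, with arbitrary complex weights. The growth is exponential or of integer degree, and there is an algorithm which finds it (Theorem~\ref{thm:main}). For nonnegative rational weights this takes polynomial time (Theorem~\ref{thm:nonneg}).

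The starting point is an argument of Chilenski, Cybenko, Dekine, Kumar, and Raz \cite{CCDKR}, who study polynomial ambiguity under the name \emph{trackability} \cite{CCJ}. Unbounded hypothesis growth comes from two cycles and a path between them, all with the same colors. They observe that a return path would turn this pattern into exponential growth, so the pattern cannot lie in a strongly-connected trackable model. (The two patterns involved also underlie the criteria of Weber and Seidl \cite{WS}.) We use this argument to put whole families of weight matrices into triangular form. Following \cite{CLMPW}, we pass from these families to arbitrary sequences with Simon's factorization forests \cite{Simon}. The new ingredient which handles cancellation is a computable ideal whose powers give matching upper and lower bounds on the growth.

Section~\ref{sec:bg} fixes the notation. Section~\ref{sec:tri} derives the triangular form and a gap in its eigenvalues. Section~\ref{sec:bounded} identifies the obstruction to boundedness, and Section~\ref{sec:exact} shows that it determines the growth rate. Section~\ref{sec:nonneg} turns the obstruction into a graph pattern when the weights are nonnegative. Section~\ref{sec:switch} treats switched systems, and Section~\ref{sec:sum} reviews the results.

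\section{Background: Weighted Models and Trackability}
\label{sec:bg}
A \emph{weighted model} has a set $V$ of $N$ nodes, a finite set $\Phi$ of colors, a matrix $M(c)\in\CC^{V\times V}$ for each color, a row vector $\alpha$, and a column vector $\beta$. Each nonzero entry $M(c)_{uv}$ is the weight of an edge from $u$ to $v$ with color $c$. (A node-colored model takes this form if each edge is given the color of its head.) The weight of a path is the product of its edge weights.

We call a color sequence $w=c_1\cdots c_t$ a \emph{word}, and set $M(w)=M(c_1)\cdots M(c_t)$ and
\begin{gather}
f(w)=\alpha M(w)\beta,\qquad F(t)=\max_{|w|\le t}|f(w)|.
\end{gather}
We assume that $f$ is not identically zero, which can be tested by linear algebra.

The model is \emph{trackable}, or polynomially ambiguous, if the number of paths colored $w$ is bounded by a polynomial in $|w|$. We use this only through the \emph{unique path property}: for each node $v$ and word $w$, at most one path from $v$ to $v$ is colored $w$. Two such paths would give $2^j$ paths colored $w^j$. All models below are trackable.

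Because weights can cancel, part of $M(w)$ may have no effect on $f$. To remove it, let $\cA_0$ be the algebra spanned by all $M(w)$, including the identity, and let
\begin{gather}
\cK=\{x\in\cA_0:\alpha axb\beta=0\ \ \forall a,b\in\cA_0\}.
\end{gather}
This is a proper ideal. (All our ideals are two-sided.) Write $\mu(w)$ for the image of $M(w)$ in $\cA=\cA_0/\cK$. Fix a submultiplicative norm on $\cA$ and let
\begin{gather}
\Gamma(t)=\max_{|w|\le t}\|\mu(w)\|.
\end{gather}
The value $f(w)$ is a linear function of $\mu(w)$. Conversely, finitely many of the functionals $x\mapsto\alpha M(u)xM(u')\beta$ separate the points of $\cA$. Hence, for some constant $C$,
\begin{gather}
F(t)\le C\,\Gamma(t),\qquad \Gamma(t)\le C\,F(t+C).\label{eq:equiv}
\end{gather}
It is therefore enough to study $\Gamma$. Our results about $\Gamma$ hold for any proper ideal $\cK$. In particular they hold for $\cK=0$, where $\Gamma$ measures the matrix products themselves.

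The eigenvalues of $x\in\cA$ are the roots of its minimal polynomial. Each has a spectral projection, which is a polynomial in $x$. We write $\Pi(x)$ for the sum of the spectral projections belonging to eigenvalues of modulus one.

\section{Triangular Structure in Trackable Models}
\label{sec:tri}
Let $T(w)$ be the Boolean matrix with $T(w)_{uv}=1$ when some path from $u$ to $v$ is colored $w$. Then $T(ww')$ is the Boolean product of $T(w)$ and $T(w')$. For an idempotent Boolean matrix $E$, let $S_E$ be the set of nonempty words with $T(w)=E$. We only consider those $E$ for which $S_E$ is nonempty. Each $S_E$ is closed under concatenation, and every nonempty word has a power in some $S_E$.

The return path argument of \cite{CCDKR} gives the following theorem.

\begin{theorem}
\label{thm:tri}
For each $E$, the relation $E$ together with equality is a partial order on $V$. The nodes can therefore be ordered so that all $M(w)$ with $w\in S_E$ are upper triangular.
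\end{theorem}
\begin{proof}
The relation is transitive because $E$ is idempotent. Suppose that $E_{uv}=E_{vu}=1$ with $u\ne v$, and take $w\in S_E$. By transitivity there are closed paths $\pi_1$ at $u$ and $\pi_2$ at $v$ colored $w$. There are also a path $\pi_3$ from $u$ to $v$ and a return path $\rho$ from $v$ to $u$, both colored $w$. Then $\pi_1\pi_3\rho$ and $\pi_3\pi_2\rho$ are distinct closed paths at $u$ with the same colors, contradicting the unique path property.
\end{proof}

For $w\in S_E$, the diagonal entry $\chi_v(w)=M(w)_{vv}$ is either zero or the weight of a single path. We next determine which of these entries survive in $\cA$.

Let $\cB^0_E$ be the algebra spanned by the identity and the matrices $M(w)$, $w\in S_E$, and let $\cB_E$ be its image in $\cA$. Call a node $v$ \emph{visible} for $E$ if $x_{vv}=0$ for all $x\in\cB^0_E\cap\cK$. For a visible node, the diagonal entry defines a homomorphism $\chi_v:\cB_E\to\CC$. Let $\cR_E$ be the intersection of the kernels of these homomorphisms.

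\begin{corollary}
\label{cor:vis}
The ideal $\cR_E$ satisfies $\cR_E^N=0$. The eigenvalues of $x\in\cB_E$ are the numbers $\chi_v(x)$ with $v$ visible.
\end{corollary}
\begin{proof}
Let $\cR^0$ consist of the strictly triangular matrices in $\cB^0_E$. Then $\cB^0_E/\cR^0\cong\CC^s$, with one coordinate for each distinct diagonal functional. The image of the ideal $\cB^0_E\cap\cK$ in $\CC^s$ is a coordinate subspace, and the coordinates vanishing on it are the visible ones. Thus $\cR_E$ is the image of $\cR^0$, which gives $\cR_E^N=0$. It follows that $\prod_v(x-\chi_v(x))^N=0$, where $v$ runs over the visible nodes. Conversely, applying $\chi_v$ to the minimal polynomial of $x$ shows that $\chi_v(x)$ is a root.
\end{proof}

Since these eigenvalues are weights of single paths, they cannot approach modulus one from below without also exceeding it. Here and later, algorithmic statements assume that all weights are algebraic numbers.

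\begin{lemma}
\label{lem:gap}
Given $E$ and $v$, it is decidable whether $|\chi_v(w)|\le1$ for all $w\in S_E$. If this holds, there is a $\theta\in(0,1)$ such that each $|\chi_v(w)|$ is either equal to one or at most $\theta$. Moreover, the words of $S_E$ with $|\chi_v(w)|=1$ form a regular language, for which an automaton can be computed.
\end{lemma}
\begin{proof}
The case $E_{vv}=0$ is trivial, so let $E_{vv}=1$. Form a graph on the pairs $(u,H)$, where $u\in V$ and $H$ is a Boolean matrix. For each edge from $u$ to $u'$ with color $c$, put an edge from $(u,H)$ to $(u',H\,T(c))$ with color $c$ and weight $|M(c)_{uu'}|$. Add a new source $s$ with the same outgoing edges as $(v,I)$. Take $(v,E)$ as the target, and discard every node which is not on a path from the source to the target.

By the unique path property, these paths correspond bijectively to the words $w\in S_E$, and have weights $|\chi_v(w)|$. If a remaining cycle has weight greater than one, the condition fails. Otherwise let $h(x)$ be the largest weight of a path from $x$ to the target. It is attained on a simple path, and equals one at the target. The condition holds exactly when $h(s)\le1$.

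Multiply the weight of each edge from $x$ to $y$ by $h(y)/h(x)$. The adjusted weights are at most one, and $|\chi_v(w)|$ is $h(s)$ times their product along the path. This equals one if all its factors do, which a finite automaton can check. Otherwise it is at most the largest of the finitely many possible factors below one.
\end{proof}

Call the model \emph{expanding} if $|\chi_v(w)|>1$ for some $E$, some $w\in S_E$, and some $v$ visible for $E$. In that case $\|\mu(w^j)\|\ge|\chi_v(w)|^j$, so $\Gamma(t)=2^{\Theta(t)}$.

From here until Theorem~\ref{thm:main}, assume that the model is not expanding. Choose one $\theta$ which serves in Lemma~\ref{lem:gap} for all $E$ and all visible nodes. Split each $S_E$ into \emph{classes} according to the set
\begin{gather}
Z=\{v\text{ visible}:|\chi_v(w)|=1\}.
\end{gather}
There are finitely many classes. Each is a regular language which is closed under concatenation.

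\section{Bounded Growth in Trackable Models}
\label{sec:bounded}
For each class $S\subseteq S_E$, choose a word $g\in S$ and define
\begin{gather}
\cB=\operatorname{span}(\{1\}\cup\mu(S)),\qquad \cR=\cB\cap\cR_E,\\
P=\Pi(\mu(g)),\qquad Q=1-P.
\end{gather}
Then $P\in\cB$. For visible $v$, the value $\chi_v(P)$ is one if $v\in Z$ and zero otherwise. Informally, $P\cR P$ records the net weight transferred from one undamped cycle to another after all cancellations.

Let $\cI$ be the ideal of $\cA$ generated by the spaces $P\cR P$ of all the classes. The next theorem shows that there is no other source of growth.

Its proof uses Simon's theorem \cite{Simon}, in the following form. Let $\eta$ be a morphism from the nonempty words to a finite semigroup. There is a constant $h$ such that every nonempty word labels the root of an ordered tree of height at most $h$ in which:
\begin{enumerate}
\item each leaf is a single color;
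\item each inner node is the concatenation of its children;
\item if a node has more than two children, then they all have the same image under $\eta$, and this image is idempotent.
\end{enumerate}

\begin{theorem}
\label{thm:bounded}
The images of the elements $\mu(w)$ in $\cA/\cI$ form a bounded set.
\end{theorem}
\begin{proof}
All norms in this proof are quotient norms on $\cA/\cI$. Fix a class $S$. We first show that for each $K$ there is a $K'$, independent of $m$, such that
\begin{gather}
\|x_1x_2\cdots x_m\|\le K'\label{eq:step}
\end{gather}
whenever $x_i\in\mu(S)$ and $\|x_i\|\le K$ for all $i$.

On $P\cB P$, the linear map $x\mapsto(\chi_v(x))_{v\in Z}$ has kernel $P\cR P\subseteq\cI$. So, modulo $\cI$, the element $P\mu(w)P$ is a fixed linear function of the numbers $\chi_v(w)$, $v\in Z$. For $w\in S$ these have modulus one. Hence there is a constant $C$ with
\begin{gather}
\|Px_{i+1}\cdots x_jP\|\le C\qquad(0\le i\le j\le m).\label{eq:middle}
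\end{gather}

By Corollary~\ref{cor:vis}, every simple $\cB$-module is one-dimensional and is given by a visible $\chi_v$. Let the image of $\cB$ in $\cA/\cI$ act on itself, and choose a composition series. This represents the image faithfully by triangular matrices of some size $d$, with diagonal entries among the visible $\chi_v$. The matrix of $Qx_iQ$ has diagonal entries of modulus at most $\theta$, and its other entries are bounded in terms of $K$. Each term in a product of triangular matrices has fewer than $d$ off-diagonal factors, so
\begin{gather}
\|Qx_{i+1}Q\cdots Qx_{i+j}Q\|\le C_K(1+j)^d\theta^j.\label{eq:decay}
\end{gather}

Now insert $1=P+Q$ before, between, and after the factors of $x_1\cdots x_m$. Group the terms by the first and last places at which $P$ is chosen. This gives
\begin{multline}
x_1\cdots x_m=Qx_1Q\cdots x_mQ\\
+\sum_{0\le i\le j\le m}L_i\,(Px_{i+1}\cdots x_jP)\,R_j,
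\end{multline}
where $L_i=(Qx_1)\cdots(Qx_i)$ and $R_j=(x_{j+1}Q)\cdots(x_mQ)$. By (\ref{eq:decay}), the first term and the sums $\sum_i\|L_i\|$ and $\sum_j\|R_j\|$ are bounded in terms of $K$. Together with (\ref{eq:middle}), this proves (\ref{eq:step}).

Since the classes are regular, there is a morphism $\eta$ to a finite semigroup such that $\eta(w)$ determines both $T(w)$ and the class of $w$, if it has one. Apply Simon's theorem to $\eta$. When a node has more than two children, they all lie in one class. So if the children of any node have norm at most $K$, the node has norm at most $\max(K^2,K')$, where $K'$ is maximized over the classes. Repeating this estimate $h$ times bounds every word.
\end{proof}

To turn this into a growth bound in $\cA$ itself, we use the usual estimate for block triangular products.

\begin{lemma}
\label{lem:upper}
If $\cN$ is an ideal with $\cN^{k+1}=0$ and the elements $\mu(w)$ are bounded modulo $\cN$, then $\Gamma(t)=O(t^k)$.
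\end{lemma}
\begin{proof}
Right multiplication preserves the chain $\cA\supseteq\cN\supseteq\dots\supseteq\cN^{k+1}=0$. It thus represents $\cA$ faithfully by block triangular matrices with at most $k+1$ diagonal blocks, and these blocks depend only on the class modulo $\cN$. Expand a product of at most $t$ generators according to the positions at which an off-diagonal block is used. There are at most $k$ such positions, so there are $O(t^k)$ terms. Each term is bounded.
\end{proof}

\section{Exact Growth Rates}
\label{sec:exact}
We now need words which realize the growth permitted by $\cI$. Repeating a single word does not always suffice, as an example in Section~\ref{sec:switch} will show. We instead prove that large products exist by writing a fixed element as a combination of them with small coefficients.

For $x\in\cA$, define
\begin{gather}
\cost_t(x)=\inf\Big\{\sum_{|w|\le t}|c_w|:\ x=\sum_{|w|\le t}c_w\mu(w)\Big\}.
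\end{gather}
This is nonincreasing in $t$, and is a norm for all large $t$. It satisfies
\begin{gather}
\cost_{s+t}(xy)\le\cost_s(x)\cost_t(y),\label{eq:submult}\\
\|x\|\le\cost_t(x)\,\Gamma(t).\label{eq:dual}
\end{gather}
By (\ref{eq:submult}), the set
\begin{gather}
\cJ=\{x\in\cA:\cost_t(x)=O(1/t)\}
\end{gather}
is an ideal, and a product of $k$ of its elements has cost $O(t^{-k})$. Thus (\ref{eq:dual}) gives
\begin{gather}
\cJ^k\ne0\quad\Longrightarrow\quad\Gamma(t)=\Omega(t^k).\label{eq:lower}
\end{gather}
Our goal is to prove that $\cI\subseteq\cJ$. We need three lemmas, the first of which produces elements of $\cJ$.

\begin{lemma}
\label{lem:interp}
Let $p$ be a polynomial with coefficients in $\cA$. Suppose there is a constant $C$ such that $\cost_{Ct}(p(t))\le C$ for all integers $t\ge1$. Then $p'(0)\in\cJ$.
\end{lemma}
\begin{proof}
Let $p$ have degree at most $d$. By interpolation, there are constants $\gamma_i$ with $q'(0)=\sum_{i=1}^{d+1}\gamma_iq(i)$ for every polynomial $q$ of degree at most $d$. Taking $q(s)=p(st)$ gives $t\,p'(0)=\sum_i\gamma_ip(it)$. So $\cost_{C(d+1)t}(p'(0))=O(1/t)$, and the claim follows by monotonicity.
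\end{proof}

Call two words in the same class \emph{twins} if every visible $\chi_v$ takes the same value on both. A word is its own twin. Also, $ww'$ and $w'w$ are twins whenever $w$ and $w'$ are in the same class.

\begin{lemma}
\label{lem:twins}
Let $w,w'$ be twins, and put
\begin{gather*}
A=\tfrac12(\mu(w)+\mu(w')),\qquad B=\tfrac12(\mu(w)-\mu(w')).
\end{gather*}
\begin{enumerate}
\item If $\lambda$ is an eigenvalue of $A$ with $|\lambda|=1$ and spectral projection $P_\lambda$, then $(A-\lambda)P_\lambda\in\cJ$.
\item We have $\Pi(A)\,B\,\Pi(A)\in\cJ$.
\end{enumerate}
\end{lemma}
\begin{proof}
The element $D_\lambda=(\lambda^{-1}A-1)P_\lambda$ is nilpotent, so
\begin{gather}
p(t)=\lambda^{-t}A^tP_\lambda=P_\lambda+\sum_{j\ge1}\binom tjD_\lambda^j
\end{gather}
is a polynomial in $t$. The power $A^t$ is a convex combination of images of words of length $O(t)$, and $P_\lambda$ is fixed. Lemma~\ref{lem:interp} therefore shows that
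\begin{gather}
p'(0)=D_\lambda\big(1-\tfrac12D_\lambda+\tfrac13D_\lambda^2-\cdots\big)\in\cJ.
\end{gather}
The second factor is invertible, so $D_\lambda\in\cJ$. This proves the first part.

For the second part, take $\sigma_1,\dots,\sigma_t\in[-1,1]$ and consider
\begin{gather}
q(z)=(A+z\sigma_1B)\cdots(A+z\sigma_tB).
\end{gather}
For $z\in[-1,1]$, this is again a convex combination of images of words of length $O(t)$. Since $B\in\cR$ and $\cR^N=0$, its degree in $z$ is less than $N$, whatever the value of $t$. Interpolating at $N$ fixed points of $[-1,1]$ shows that
\begin{gather}
q'(0)=\sum_{j=1}^t\sigma_jA^{j-1}BA^{t-j}\label{eq:sum}
\end{gather}
has cost $O(1)$ at length $O(t)$, uniformly in the $\sigma_j$. By separating real and imaginary parts, the same bound holds for this sum with complex $|\sigma_j|\le1$.

Let $\lambda,\nu$ be eigenvalues of $A$ of modulus one, and put $X=P_\lambda BP_\nu$. Choose $\sigma_j=\lambda^{1-j}\nu^{j-t}$, and multiply (\ref{eq:sum}) by $P_\lambda$ on the left and $P_\nu$ on the right. The result is
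\begin{multline}
\sum_{j=1}^t(1+D_\lambda)^{j-1}X(1+D_\nu)^{t-j}\\
=\sum_{a,b\ge0}\binom t{a+b+1}D_\lambda^aXD_\nu^b.
\end{multline}
This is a polynomial in $t$, so its linear coefficient is in $\cJ$ by Lemma~\ref{lem:interp}. By the first part, that coefficient is congruent to $X$ modulo $\cJ$. Hence $X\in\cJ$, and summing over $\lambda$ and $\nu$ finishes the proof.
\end{proof}

The projection $\Pi(A)$ in this lemma varies with the twins. To replace it by the fixed projection $P$ we take limits, which is possible because of the gap in Lemma~\ref{lem:gap}.

\begin{lemma}
\label{lem:limit}
Fix a class, and let $x_a\in\cB$ be a sequence of elements whose eigenvalues all have modulus one or at most $\theta$. Let $y\in P\cB P$ satisfy $|\chi_v(y)|=1$ for all $v\in Z$. If $x_a\to y$ modulo an ideal of $\cA$, then $\Pi(x_a)\to P$ modulo that ideal.
\end{lemma}
\begin{proof}
Choose $r$ with $\theta<r<1$. Then
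\begin{gather}
1-\Pi(x_a)=\frac1{2\pi i}\oint_{|z|=r}(z-x_a)^{-1}\,dz,
\end{gather}
and this identity passes to any quotient. In the algebra $P\cB P$, whose identity is $P$, all eigenvalues of $y$ have modulus one. So, for $0<|z|<1$, we have $(z-y)^{-1}=Q/z+(zP-y)^{-1}$. The last inverse is taken in $P\cB P$ and is holomorphic on $|z|<1$. In the quotient, the integrands converge uniformly to $(z-y)^{-1}$. The right-hand side therefore converges to $Q$.
\end{proof}

\begin{theorem}
\label{thm:ideal}
We have $\cI\subseteq\cJ$.
\end{theorem}
\begin{proof}
Fix a class $S$, with its word $g$. We must show that $P\cR P\subseteq\cJ$.

Apply the first part of Lemma~\ref{lem:twins} with $w=w'=g$. Modulo $\cJ$, it gives
\begin{gather}
\mu(g^a)\equiv\sum_{|\lambda|=1}\lambda^aP_\lambda+\mu(g)^aQ.
\end{gather}
The last term tends to zero. Choose a sequence of exponents $a\to\infty$ along which all the finitely many $\lambda^a$ tend to one. Then $\mu(g^a)\to P$ modulo $\cJ$.

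Let $w,w'\in S$ be twins, with $A$ and $B$ as above. The words $g^awg^a$ and $g^aw'g^a$ are also twins. Modulo $\cJ$, their half-sum $A_a$ and half-difference $B_a$ converge to $PAP$ and $PBP$. Lemma~\ref{lem:limit} gives $\Pi(A_a)\to P$, and Lemma~\ref{lem:twins} gives $\Pi(A_a)B_a\Pi(A_a)\equiv0$. Hence $PBP\in\cJ$.

Let $\cC$ be the span of the differences $\mu(w)-\mu(w')$ over all twins in $S$. We have just shown that $P\cC P\subseteq\cJ$. The space $\cC$ is an ideal of $\cB$ which contains all commutators, so
\begin{gather}
\cB'=\cB/(\cC+(\cB\cap\cJ))
\end{gather}
is commutative.

For $w\in S$, the idempotents $\Pi(\mu(w))$ and $P$ differ by an element of $\cR$, which is nilpotent. The difference $\delta$ of two commuting idempotents satisfies $\delta^3=\delta$, so the two are equal in $\cB'$. By the first part of Lemma~\ref{lem:twins}, $P\mu(w)$ is then a linear combination of idempotents in $\cB'$. Thus $P\cB'$ lies in the span of commuting idempotents, and contains no nonzero nilpotent element.

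For $x\in\cR$, it follows that $Px\in\cC+\cJ$. Therefore $PxP\in P\cC P+\cJ=\cJ$.
\end{proof}

We can now state the main result, for which we drop the assumption that the model is not expanding.

\begin{theorem}
\label{thm:main}
In a trackable model with $N$ nodes and complex weights, either $F(t)=2^{\Theta(t)}$, or $F(t)=\Theta(t^k)$ for an integer $0\le k<N$. If the weights are algebraic, there is an algorithm which determines the case and the value of $k$. In particular, boundedness is decidable.
\end{theorem}
\begin{proof}
By (\ref{eq:equiv}) we may consider $\Gamma$. An expanding model gives the first case, so suppose that the model is not expanding.

We begin with a rough bound, using Burnside's trace argument. Every nonempty word has a power in some $S_E$, so all eigenvalues of every $\mu(w)$ have modulus at most one. Let $\cN$ be the Jacobson radical of $\cA$. It is the image of the radical of an algebra of $N\times N$ matrices, so $\cN^N=0$. The quotient $\cA/\cN$ is a product of full matrix algebras, in which all the traces $\operatorname{tr}(\mu(w)\mu(u))$ are bounded. The $\mu(u)$ span this quotient and its trace form is nondegenerate. So the $\mu(w)$ are bounded modulo $\cN$, and Lemma~\ref{lem:upper} gives $\Gamma(t)=O(t^{N-1})$.

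By (\ref{eq:lower}) we have $\cJ^N=0$, and by Theorem~\ref{thm:ideal} also $\cI^N=0$. Let $k$ be the largest integer with $\cI^k\ne0$, where $\cI^0=\cA$. Theorem~\ref{thm:bounded} and Lemma~\ref{lem:upper} give $\Gamma(t)=O(t^k)$. Theorem~\ref{thm:ideal} and (\ref{eq:lower}) give $\Gamma(t)=\Omega(t^k)$.

For the algorithm, note that the span of the matrices $M(w)$ over any regular language is computable. Attach a subspace to each state of an automaton for the language, starting with the span of the identity at the initial state, and propagate along transitions until no dimension increases. This computes $\cA_0$ and the algebras $\cB_E^0$. Linear equations then give $\cK$ and the visible nodes.

Lemma~\ref{lem:gap} decides whether the model is expanding. If it is not, the lemma supplies automata for the classes. For each nonempty class we find a word $g$ and compute $\cB$, $\cR$, and $P$. Finally, $\cI$ and its powers are obtained by multiplying bases.
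\end{proof}

To see the effect of cancellation, take three nodes and two colors, with
\begin{gather}
M(a)=\begin{pmatrix}1&1&z\\0&\frac12&\frac12\\0&0&1\end{pmatrix},\quad
M(b)=\begin{pmatrix}1&0&0\\0&\frac12&\frac12\\0&0&1\end{pmatrix},\label{eq:example}
\end{gather}
and let $f(w)=M(w)_{13}$. Applying $M(w)$ to $(0,1,1)^{\mathsf T}$ gives
\begin{gather}
f(w)=(1+z)|w|_a-M(w)_{12},
\end{gather}
where $|w|_a$ counts the occurrences of $a$. Since $0\le M(w)_{12}<2$, the model is bounded for $z=-1$ and has linear growth for every other $z$. Models with $z=1$ and $z=-1$ have the same graph and the same absolute weights, so those data cannot decide boundedness in general.

\section{Nonnegative Weights}
\label{sec:nonneg}
Suppose now that $\alpha$, $\beta$, and all $M(c)$ are nonnegative. Delete each node which is not on a path from the support of $\alpha$ to the support of $\beta$. For any remaining nodes $u,v$, there are fixed words $x,y$ and a constant $C$ with $M(w)_{uv}\le Cf(xwy)$ for all $w$. So (\ref{eq:equiv}) holds with $\cK=0$. We make this choice, under which every node is visible.

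Borrowing a term from switched systems \cite{CMS}, call a pair of distinct nodes $(p,q)$ \emph{resonant} if there are three paths with the same nonempty color sequence:
\begin{enumerate}
\item a closed path $\pi_1$ at $p$ of weight exactly one;
\item a closed path $\pi_2$ at $q$ of weight exactly one;
\item a path $\pi_3$ from $p$ to $q$, of any weight.
\end{enumerate}
This is the pattern of \cite{WS,CCDKR} with a condition on its two cycles. As in Theorem~\ref{thm:tri}, there can be no return path from $q$ to $p$. A \emph{chain of length $k$} is a sequence of resonant pairs $(p_1,q_1),\dots,(p_k,q_k)$ in which each $p_{i+1}$ is accessible from $q_i$, possibly by the empty path. The absence of return paths forces $k<N$.

\begin{theorem}
\label{thm:nonneg}
A trackable model with nonnegative weights, reduced as above, has exponential growth if and only if some cycle has weight greater than one. Otherwise $F(t)=\Theta(t^k)$, where $k$ is the greatest length of a chain. For rational weights written in binary, the case and the value of $k$ can be found in polynomial time.
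\end{theorem}
\begin{proof}
Repeating a cycle of weight greater than one gives exponential growth. If there is no such cycle, every $\chi_v(w)$ is at most one and the model is not expanding. Assume that this holds.

If $(p,q)$ is resonant with word $w$, the paths $\pi_1^i\pi_3\pi_2^{j-1-i}$ for $0\le i<j$ are distinct, are colored $w^j$, and have the same weight as $\pi_3$. Joining these paths along a chain of length $k$ gives $F(t)=\Omega(t^k)$.

For the upper bound, call $(u,v)$ \emph{marked} if there is a resonant pair $(p,q)$ with $p$ accessible from $u$ and $v$ accessible from $q$. Let $\cN$ consist of the matrices in $\cA_0$ supported on marked pairs. This is an ideal, and $\cN^{k+1}=0$. By Theorem~\ref{thm:bounded} and Lemma~\ref{lem:upper}, it is enough to show that $\cI\subseteq\cN$.

Fix a class. Its algebra $\cB$ lies in the algebra $\mathcal T$ of matrices supported on the partial order of Theorem~\ref{thm:tri}. Let $D$ be the diagonal indicator matrix of $Z$. The matrix $U=PD+(1-P)(1-D)$ has unit diagonal, so it is invertible in $\mathcal T$. Since $PU=UD$, for $x\in\cR$ we have
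\begin{gather}
PxP=U\,D(U^{-1}xU)D\,U^{-1}.
\end{gather}
The matrix $U^{-1}xU\in\mathcal T$ has zero diagonal. Thus $D(U^{-1}xU)D$ is supported on pairs of distinct nodes $p,q\in Z$ with $E_{pq}=1$, and the word $g$ makes each such pair resonant. The nonzero entries of $U$ and $U^{-1}$ respect accessibility, so $PxP\in\cN$.

For the algorithm, use dynamic programming to find the largest weight of a path with at most $N$ edges between each pair of nodes. These numbers have polynomial bit length. They reveal any cycle of weight greater than one. If there is none, they give the largest weight $h(u,v)$ of any path from $u$ to $v$, with $h(u,u)=1$.

Call an edge from $u$ to $v$ \emph{tight} if its weight times $h(v,u)$ equals one. Every edge of a closed path of weight one is tight. Conversely, suppose that all edges of a closed path are tight. Their best return paths, taken in reverse order, form a closed path of reciprocal weight. Both weights are at most one, so both equal one.

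Now form a graph on $V^3$ in which all coordinates move along edges of a common color, and the first and third use only tight edges. A pair of distinct nodes $(p,q)$ is resonant exactly when $(p,q,q)$ is reachable from $(p,p,q)$. Once the resonant pairs are known, finding $k$ is a longest path problem in an acyclic graph.
\end{proof}

In particular, such a model is bounded if and only if it has neither a cycle of weight greater than one nor a resonant pair. For example, the matrices
\begin{gather}
M(a)=\begin{pmatrix}1&1\\0&\frac12\end{pmatrix},\qquad
M(b)=\begin{pmatrix}\frac12&1\\0&1\end{pmatrix}
\end{gather}
give linearly many hypotheses, and each node has a cycle of weight one. No word gives weight one to both cycles, so the products are bounded.

The theorem also applies to the \emph{big-O problem}, which asks whether one hidden Markov model assigns to every word at most a constant times the probability assigned by another. This is undecidable in general and polynomial for unambiguous models \cite{CKMP}. Suppose that the first model is trackable and the second is deterministic, with a known starting node and rational probabilities in both. A reachability test checks that every word possible in the first is possible in the second. The likelihood ratio is then computed by the product graph with quotient weights, which is trackable. So this case takes polynomial time as well.

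\section{Stability of Switched Systems}
\label{sec:switch}
A finite set of matrices defines a switched system $x_{t+1}=x_tM(c_t)$. It is \emph{Lyapunov stable} under arbitrary switching if all products of the matrices are bounded. In the graph of a set of triangular matrices, a closed path uses only self-loops, so such a set is trackable. Taking $\cK=0$ in the proof of Theorem~\ref{thm:main} gives the following corollary.

\begin{corollary}
\label{cor:switch}
For a finite, simultaneously triangularizable set of complex matrices, the largest norm of a product of at most $t$ factors is either $2^{\Theta(t)}$ or $\Theta(t^k)$ with $k$ an integer. For algebraic entries, Lyapunov stability is decidable and $k$ is computable.
\end{corollary}
\begin{proof}
A change of basis affects norms by a bounded factor. The existence of a triangularizing basis is a system of polynomial equations. For algebraic entries it therefore has an algebraic solution, which can be found by enumeration.
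\end{proof}

Thus the sublinear and fractional rates of \cite{PJ,VM} cannot occur for triangularizable systems in any dimension. For real weights, instability can moreover always be exhibited by a periodic sequence.

\begin{corollary}
\label{cor:real}
A trackable model with real weights is unbounded if and only if there are words $u,w,u'$ for which $f(uw^ju')$ is unbounded in $j$.
\end{corollary}
\begin{proof}
One direction is immediate. For the other, suppose that all these sequences are bounded. Then each $\mu(w)$ has bounded powers, and the model is not expanding.

Fix a class $S$. For $w\in S$, the eigenvalues of $\mu(w)$ are real, and those of modulus one have no nontrivial Jordan blocks. Hence $\mu(g^{2a})\to P$, and
\begin{gather}
(\mu(w)^2-1)\,\Pi(\mu(w))=0\qquad(w\in S).\label{eq:square}
\end{gather}
Let $H$ be the semigroup generated by $P$ and the elements $P\mu(w)P$, $w\in S$. Replacing each $P$ by $\mu(g^{2a})$ expresses any $y\in H$ as a limit of elements of $\mu(S)$. Lemma~\ref{lem:limit} and (\ref{eq:square}) give $y^2=P$.

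So $H$ is a group in which every element is its own inverse, and is therefore commutative. Its span $P\cB P$ is spanned by the commuting idempotents $(P\pm y)/2$, and has no nonzero nilpotent elements. Thus $P\cR P=0$ for every class, and Theorem~\ref{thm:bounded} shows that the model is bounded.
\end{proof}

The restriction to real weights is necessary, because of a phenomenon already present in dimension two (see \cite{Morris}). Let $\lambda=(3+4i)/5$, which is not a root of unity, and take
\begin{gather}
M(a)=\begin{pmatrix}1&0\\0&\lambda\end{pmatrix},\qquad
M(b)=\begin{pmatrix}1&1\\0&\lambda\end{pmatrix}.
\end{gather}
Every nonempty product has two distinct eigenvalues of modulus one, so its powers are bounded. But the upper right entry of a product of length $t$ can be any subset sum of $1,\lambda,\dots,\lambda^{t-1}$. Choosing the terms with positive real part gives linear growth. The coefficients $\sigma_j$ in Lemma~\ref{lem:twins} carry out this alignment of phases in general.

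\section{Summary}
\label{sec:sum}
Boundedness is decidable for polynomially ambiguous weighted automata with algebraic weights of any sign or phase. Their growth is either exponential or polynomial of a computable integer degree. For nonnegative rational weights, this degree is the length of a longest chain of resonant pairs and can be found in polynomial time. The algorithm for general weights examines exponentially many classes of words, and we have not determined the exact complexity of that case.

The absence of return paths makes each class triangular, with eigenvalues that are weights of single paths. The resulting spectral gap reduces the long-term behavior to one ideal in a finite-dimensional algebra. This gives exact tests for bounded likelihood ratios of trackable models against deterministic ones, and for the stability of triangularizable switched systems.

\end{document}
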